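\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\fpwa}{f_{\mathrm{PWA}}}
\newcommand{\Js}{J^\star_\infty}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On Necessary and Sufficient Conditions for a Piecewise Affine Infinite-Horizon Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask when the infinite-horizon value function of a constrained piecewise affine (PWA) system with $\ell_1$ or $\ell_\infty$ stage cost has finitely many affine pieces on its sublevel sets. A recent sufficient condition \cite{chd} applies only when, near the origin, it is optimal to reach the origin in one step. We assume that the cost matrices have full column rank and that optimal inputs exist. If the origin is an equilibrium interior to a stabilizable mode, we prove that the number of pieces is finite if and only if optimal trajectories can be chosen whose active patterns are eventually periodic, with a common transient and period. For two states, we obtain a closed-form test; in particular, the number is finite for all weights if that mode is not Schur-stable. For a controllable mode with $n$ states and $\ell_1$ cost, small input weights give finitely many pieces for almost every square state weight if and only if the input matrix has rank at least $n-1$. We also let the origin lie on switching boundaries, provided that it is interior to the constraint set and the local dynamics are continuous and stabilizable with finite cost. In this setting, dynamic programming terminates on every sublevel set if and only if every optimal trajectory reaches the origin in finite time.
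\end{abstract}

\section{Introduction}\label{sec:intro}
Explicit and learning-based controllers exploit the structure of the optimal value function. For constrained linear-quadratic regulation, this function is piecewise quadratic \cite{bmdp}, and the infinite horizon can be replaced by a finite one on sets of bounded cost \cite{cm}. For piecewise affine (PWA) systems with $\ell_1$ or $\ell_\infty$ stage cost, each iterate of dynamic programming (DP) is PWA, and \cite{bcm} uses these iterates to solve the constrained infinite-time optimal control (CITOC) problem.

Cordiano, He, and De Schutter \cite{chd} recently showed that the limit can have infinitely many pieces. Their main result gives finitely many pieces under three requirements: the origin is interior to one mode, that mode can bring every nearby state to zero in one step, and the input weight is dominated by the state weight. They also observe that this condition is not necessary.

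Related results exist for linear systems. Rakovi\'c \cite{rak} characterizes the unconstrained value function by a fixed-point equation for convex sets, and notes that the iteration is finitely determined exactly when two consecutive iterates agree. Dead-beat and idle behavior under $\ell_1$ costs is discussed in \cite{rr}, and \cite{gsz} obtains finite-time arrival from nonsmooth tracking terms in continuous time. Hill \cite{hill1,hill2} studies periodic dual solutions of an $\ell_1$ problem with a convolution constraint, which is the closest precedent that we know for the periodicity used below.

This note replaces the sufficient condition of \cite{chd} by exact ones. Throughout, the cost matrices have full column rank and optimal inputs exist. The rank condition on the input weight is absent from \cite{chd}, but Remark~\ref{rem:rank} shows that the result there can fail without it. We make the following contributions:
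\begin{itemize}
\item If the origin is an equilibrium interior to a stabilizable mode $(A,B)$, we characterize finiteness of the number of pieces, in any dimension, by uniform eventual periodicity of optimal active patterns (Proposition~\ref{prop:main}). For two states, we decide the question in closed form (Proposition~\ref{prop:plane}).
\item In the same setting, we show that small input weights suffice for almost every state weight if $\rank[A\ B]-\rank B\le1$, whereas \cite{chd} needs this difference to be zero. For controllable modes and $\ell_1$ cost, the bound cannot be improved (Proposition~\ref{prop:cheap}).
\item We allow the origin to lie on switching boundaries inside the constraint set, if the local dynamics are continuous and stabilizable with finite cost. We prove that finite-time arrival of each optimal trajectory, with no bound assumed on the time, is equivalent to finite termination of DP on sublevel sets and implies finitely many pieces (Proposition~\ref{prop:finite}).
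\end{itemize}
For the example of \cite{chd} with input weight $\kappa I$, the condition there certifies $\kappa\le1$. We find that the exact range is $\kappa<20$.

Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:plane} treats planar systems, Section~\ref{sec:main} gives the results in arbitrary dimension, and Section~\ref{sec:concl} concludes.

\section{Problem statement}\label{sec:problem}
A polyhedron is a set defined by finitely many weak or strict affine inequalities. A function is PWA if its domain splits into \emph{finitely many} polyhedra on each of which it is affine. As in \cite{chd}, consider
\begin{align}\label{eq:sys}
x_{t+1}&=\fpwa(x_t,u_t)\nonumber\\
&=A_ix_t+B_iu_t+f_i\quad\text{if }(x_t,u_t)\in\Dcal_i,
\end{align}
where $x_t\in\R^n$, $u_t\in\R^m$, and $\Dcal_1,\dots,\Dcal_{n_d}$ are disjoint polyhedra with union $\Dcal$. For $p\in\{1,\infty\}$, write
\[
\|x\|_Q:=\|Qx\|_p,\qquad g(x,u):=\|x\|_Q+\|Ru\|_p .
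\]
The CITOC problem is
\begin{equation}\label{eq:citoc}
\Js(x_0)=\inf\Big\{\sum_{t=0}^\infty g(x_t,u_t):\ \eqref{eq:sys},\ (x_t,u_t)\in\Dcal\ \ \forall t\Big\}.
\end{equation}
Let $\Xcal_C:=\{x:\Js(x)\le C\}$. Optimal trajectories are always understood to have finite cost. The DP iterate $J_k$, started from $J_0=0$, is the infimum of the cost of $k$ admissible steps with $x_k$ in the projection of $\Dcal$ onto $\R^n$. Thus $J_k\le\Js$.

\begin{definition}
Problem \eqref{eq:citoc} has \emph{PWA structure} if, for every $C\ge0$, both $\Js$ and some time-invariant optimal policy are PWA on $\Xcal_C$.
\end{definition}

\begin{assumption}\label{as:cost}
The matrices $Q$ and $R$ have full column rank, and the infimum in \eqref{eq:citoc} is attained whenever it is finite.
\end{assumption}

Suppose that $\fpwa$ is defined and continuous near the origin and vanishes at the origin. Each $\Dcal_i$ is locally a cone, so $\fpwa$ agrees near the origin with a unique continuous, positively homogeneous PWA map $f:\R^{n+m}\to\R^n$. A \emph{local trajectory} is a sequence $z=(z_t)_{t\ge0}$, $z_t=(x_t,u_t)$, with $x_{t+1}=f(z_t)$ and
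\[
\|z\|:=\sum_{t=0}^\infty g(z_t)<\infty .
\]
By Assumption~\ref{as:cost}, $\|\cdot\|$ is a norm on summable sequences. Define
\[
V(x):=\inf\{\|z\|: z\text{ is a local trajectory},\ x_0=x\},
\]
and let $V_k$ be the corresponding optimal $k$-step cost.

\begin{assumption}\label{as:cont}
We have $0\in\mathrm{int}(\Dcal)$ and $\fpwa(0,0)=0$, the map $\fpwa$ is continuous near the origin, and $V$ is finite on $\R^n$.
\end{assumption}

Some results need the following special case of Assumption~\ref{as:cont}, in which $f$ is linear and $V$ is a norm.

\begin{assumption}\label{as:lin}
For some $j$, we have $0\in\mathrm{int}(\Dcal_j)$ and $f_j=0$, and $(A,B):=(A_j,B_j)$ is stabilizable.
\end{assumption}

The main result of \cite{chd}, Proposition~2 there, asserts finitely many pieces on polyhedral subsets of $\Xcal_C$. Its hypotheses include Assumption~\ref{as:lin} and
\begin{equation}\label{eq:chd}
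\im A\subseteq\im B,\quad R=M^\top QB,\quad \|M^\top\|_p\le1
\end{equation}
for some matrix $M$.

We will use several times that a kink of one term in a convergent sum of nonnegative convex functions is a kink of the sum. Hence, if the terms have kinks along infinitely many lines through the origin of a plane, then the sum is not PWA near the origin.

\begin{remark}\label{rem:rank}
Condition \eqref{eq:chd} is not sufficient if $R$ has a kernel. Let $p=1$, $n=2$, $m=3$, $Q=I$, and $R=\diag(1,1,0)$. Let $\fpwa=2x+(u_1,u_2)$ if $u_3<1$, and $\fpwa=\frac14\Theta x$ if $u_3\ge1$, where $\Theta$ is the rotation by one radian. Then \eqref{eq:chd} holds with $M=B=[I\ 0]$. Using the first mode at $x$ leads to a cost of at least $3\|x\|_1$, while using the second mode forever costs
\[
\sum_{t\ge0}4^{-t}\|\Theta^tx\|_1\le(1+\sqrt2/3)\|x\|_1 .
\]
Hence $\Js$ equals this series, which is not PWA near the origin.
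\end{remark}

\section{Explicit criterion for planar systems}\label{sec:plane}
Let $n=2$, and let Assumptions~\ref{as:cost} and~\ref{as:lin} hold. The input weight enters through the closed symmetric polyhedron
\[
\Rcal:=\{\lambda\in\R^2:\lambda^\top Bu\le\|Ru\|_p\ \ \forall u\}.
\]

We need some notation for the case in which $A$ has real eigenvalues $a,b$ with $0<|a|\le|b|<1$, and $A^2$ is not a multiple of $I$. Then either $|a|<|b|$, or $a=b$ and $A$ is similar to a Jordan block. Fix $e\ne0$ with $Ae=ae$. Call $v\neq0$ \emph{critical} if one of the following holds:
\begin{itemize}
\item $|a|<|b|$, $Av=bv$, and $\|\cdot\|_Q$ is nonlinear on at least one of $\cone(e,v)$ and $\cone(Ae,Av)$;
\item $a=b$ and $Av=a(v-e)$.
\end{itemize}
For $i\in\{0,1\}$, let $q_i$ be the gradient of $\|\cdot\|_Q$ at $A^i(e+sv)$, which is constant for small $s>0$. Define $\lambda_i,\tau_i\in\R^2$ by the nonsingular linear equations
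\begin{equation}\label{eq:lambda}
\begin{aligned}
\lambda_0&=q_0+A^\top\lambda_1,&\qquad \lambda_1&=q_1+A^\top\lambda_0,\\
\tau_i^\top e&=0,& \tau_i^\top A^iv&=1 .
\end{aligned}
\end{equation}
Up to positive scaling of $\tau_i$, these vectors depend only on the side of the line $\R e$ on which $v$ lies. At most two choices of $v$ therefore matter.

\begin{proposition}\label{prop:plane}
Let $n=2$, and let Assumptions~\ref{as:cost} and~\ref{as:lin} hold.
\begin{enumerate}
\item If $A$ is singular, or $A$ is not Schur-stable, or $A^k$ is a multiple of $I$ for some $k\ge1$, then \eqref{eq:citoc} has PWA structure.
\item If 1) does not apply and the eigenvalues of $A$ are nonreal, then PWA structure fails if and only if
\begin{equation}\label{eq:complex}
\sum_{t=0}^\infty\|QA^tBu\|_p\le\|Ru\|_p\quad\forall u\in\R^m.
\end{equation}
\item If 1) does not apply and the eigenvalues of $A$ are real, then PWA structure fails if and only if, for some critical $v$,
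\begin{equation}\label{eq:real}
\lambda_i+s\tau_i\in\Rcal\ \text{ for } i=0,1\text{ and all small }s\ge0 .
\end{equation}
\end{enumerate}
\end{proposition}
The proof is in Appendix~A.

We apply this to the example of \cite{chd}, where $p=1$ and
\begin{equation}\label{eq:example}
A=\begin{bmatrix}0.8&1\\0&0.8\end{bmatrix},\quad B=Q=I,\quad R=\diag(R_1,R_2),
\end{equation}
with $R_1,R_2>0$. Take $e=(1,0)$ and $v=(0,-0.8)$. Then $q_i=(1,-1)$, $\lambda_i=(5,20)$, and $\tau_i$ is a positive multiple of $(0,-1)$. Since $\Rcal=[-R_1,R_1]\times[-R_2,R_2]$, we obtain
\begin{equation}\label{eq:phase}
\text{PWA structure}\iff R_1<5\ \text{ or }\ R_2<20 .
\end{equation}
In comparison, \eqref{eq:chd} covers $R_1,R_2\le1$. The further cases examined in \cite{chd}, namely $(1.1,1.1)$ with finitely many pieces and $(5,31)$ with infinitely many, agree with \eqref{eq:phase}.

\section{Conditions for PWA structure}\label{sec:main}
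We now allow any $n$. After two lemmas that reduce the problem to the study of $V$, we prove the main results, derive conditions on the cost matrices, and give examples.

\subsection{Preliminary lemmas}
For a local trajectory $z$, let $\Delta(z):=\|z\|-V(x_0)\ge0$.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{as:cost} and~\ref{as:cont}, there is $\gamma\ge1$ such that:
\begin{enumerate}
\item $V$ is positively homogeneous, its infimum is attained, and $\|x\|_Q\le V(x)\le\gamma\|x\|_Q$;
\item every sequence of local trajectories $z^k$ with bounded cost and $\Delta(z^k)\to0$ has a subsequence that converges in $\|\cdot\|$ to an optimal local trajectory;
\item $0\le V(x)-V_k(x)\le\gamma^2\|x\|_Q/k$ for all $k\ge1$.
\end{enumerate}
\end{lemma}
\emph{Proof:} Homogeneity and the lower bound are immediate. If $\|x\|_Q=1$, finitely many inputs steer $x$ to a state of norm less than $1/2$, and the same inputs work for nearby states. By compactness and homogeneity, there is $c$ such that the norm of any $x$ can be at least halved at cost at most $c\|x\|_Q$. Repeating this gives the upper bound with $\gamma=2c$.

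Next, $V$ is upper semicontinuous. Indeed, apply the first $T$ inputs of a nearly optimal trajectory from $x$ to another state $x'$. Their cost plus $\gamma\|x'_T\|_Q$ bounds $V(x')$. This bound is continuous in $x'$, and for large $T$ it is close to $V(x)$ at $x'=x$.

In 2), pass to a subsequence along which $\|z^k\|$ converges and $z^k$ converges termwise to some $z$. By Fatou's lemma and upper semicontinuity, $z$ is a local trajectory and
\[
V(x_0)\le\|z\|\le\lim_k\|z^k\|=\lim_kV(x_0^k)\le V(x_0).
\]
Thus $z$ is optimal. For summable sequences, termwise convergence and convergence of the norms imply $\|z^k-z\|\to0$. Applying 2) to a minimizing sequence gives attainment.

Finally, an optimal $k$-step trajectory costs $V_k(x)\le V(x)\le\gamma\|x\|_Q$, so $\|x_t\|_Q\le\gamma\|x\|_Q/k$ for some $t<k$. Continuing optimally from $x_t$ proves 3). $\hfill\Box$

Fix $r>0$ such that $\{g\le r\}\subseteq\Dcal$ and $\fpwa=f$ on $\{g\le r\}$, and put $N_C:=\lceil C\gamma/r\rceil$.

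A finite union of polyhedra is called semilinear. Semilinear sets are closed under Boolean operations and projections. A function with semilinear graph is PWA, and a set-valued map with semilinear graph has a PWA selection on its domain \cite[Chs.~1 and 6]{vdd}. The horizon bound in the next proof follows \cite{cm,chd}.

\begin{lemma}\label{lem:local}
Under Assumptions~\ref{as:cost} and~\ref{as:cont}, we have $\Xcal_r=\{V\le r\}$. On this set, $\Js=V$ and the two problems have the same optimal trajectories. Moreover, \eqref{eq:citoc} has PWA structure if and only if $V$ is PWA.
\end{lemma}
\emph{Proof:} A sequence of cost at most $r$ is admissible for \eqref{eq:citoc} if and only if it is a local trajectory. This proves the first two claims. If \eqref{eq:citoc} has PWA structure, then $V$ is PWA near the origin, and hence everywhere by homogeneity.

Conversely, let $V$ be PWA. If steps $0,\dots,N_C$ of an admissible trajectory cost at most $C$, then
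\begin{equation}\label{eq:enter}
\|x_t\|_Q\le r/\gamma,\ \text{ hence } x_t\in\Xcal_r,\ \text{ for some }t\le N_C .
\end{equation}
Since $\Js$ is nonincreasing along optimal trajectories, those starting in $\Xcal_C$ satisfy $x_{N_C}\in\Xcal_r$. Thus $\Js(x)\le s\le C$ holds if and only if there are $N_C$ admissible steps from $x$ with
\[
V(x_{N_C})\le r,\qquad\sum_{t<N_C}g(x_t,u_t)+V(x_{N_C})\le s\le C .
\]
The set of such $(x,s)$ is semilinear, so $\Js$ is PWA on $\Xcal_C$. The pairs $(x,u)\in\Dcal$ such that $x$ and $\fpwa(x,u)$ lie in $\Xcal_C$ and $g(x,u)+\Js(\fpwa(x,u))=\Js(x)$ form a semilinear set that projects onto $\Xcal_C$. Any PWA selection is an optimal policy, as is seen by summing this equality along the closed loop. $\hfill\Box$

\subsection{Main results}
The \emph{active pattern} of a local trajectory is the sequence of subdifferentials $(\partial g(z_t))_{t\ge0}$. Its terms take finitely many values. For $p=1$, it records the signs of the entries of $Qx_t$ and $Ru_t$. For $p=\infty$, it records their entries of largest modulus, with signs.

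\begin{proposition}\label{prop:main}
Let Assumptions~\ref{as:cost} and~\ref{as:lin} hold. Then \eqref{eq:citoc} has PWA structure if and only if there are $N\ge0$ and $T\ge1$ such that every $x_0\in\R^n$ has an optimal local trajectory with
\begin{equation}\label{eq:periodic}
\partial g(z_{t+T})=\partial g(z_t)\qquad\forall t\ge N .
\end{equation}
\end{proposition}
\emph{Proof:} By Lemma~\ref{lem:local}, it suffices to consider $V$.

\emph{Part 1: Sufficiency.} Let $z$ be optimal and $\lambda\in\partial V(x_0)$. Then $\lambda^\top x\le V(x)$ for all $x$, with equality at $x_0$. On the linear space of local trajectories, the functional $z'\mapsto\lambda^\top x_0'$ is therefore bounded by $\|z'\|$. Extend it to all summable sequences by the Hahn--Banach theorem. This gives vectors $s_t$ with $s_t^\top w\le g(w)$ for all $w$, and
\[
\lambda^\top x_0'=\sum_{t\ge0}s_t^\top z_t'
\]
for every local trajectory $z'$. Since $\lambda^\top x_0=\|z\|$, we have $s_t^\top z_t=g(z_t)$, that is, $s_t\in\partial g(z_t)$, for every $t$.

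If an optimal $z'$ has the same active pattern as $z$, then $s_t\in\partial g(z_t')$, and so $V(x_0')=\|z'\|=\lambda^\top x_0'$. Only finitely many patterns satisfy \eqref{eq:periodic}. Hence $V$ is the maximum of finitely many linear functions.

\emph{Part 2: Necessity.} We use two facts. First, a linear map sends the relative interior $\ri G$ of a convex set $G$ onto the relative interior of its image \cite[Thm.~6.6]{rock}. Second, if a convex function $h$ is affine on $G$, then $\partial h$ is constant on $\ri G$. Indeed, let $w\in\ri G$ and $s\in\partial h(w)$. The function $h(\cdot)-s^\top(\cdot)$ is affine on $G$ and has a global minimum at $w$. It is thus constant on $G$, so $s$ is a subgradient at every point of $G$.

Let $V$ be PWA. The level sets of $x\mapsto\partial V(x)$ partition $\R^n$ into finitely many relatively open convex cones, say $\nu$ of them, and $V$ is linear on each. For such a cone $\Kcal$, put
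\[
G_\Kcal:=\{(x,u):x\in\Kcal,\ g(x,u)+V(f(x,u))\le V(x)\}.
\]
This set is convex. By the Bellman equation, it projects onto $\Kcal$ and its defining inequality is an equality. The convex functions $g$ and $V\circ f$ therefore have a linear sum on $G_\Kcal$, so each is affine there.

By the two facts, $\ri G_\Kcal$ projects onto $\Kcal$, and $\partial g$ is constant on $\ri G_\Kcal$. Also, $\partial V$ is constant on $f(\ri G_\Kcal)=\ri f(G_\Kcal)$, so this set lies in a single cone $\Kcal^+$. Whenever $x_t\in\Kcal$, choose $u_t$ with $(x_t,u_t)\in\ri G_\Kcal$. The resulting trajectory is optimal, and its pattern is determined by an orbit of the map $\Kcal\mapsto\Kcal^+$ on a set of $\nu$ elements. Thus \eqref{eq:periodic} holds with $N=\nu$ and $T=\nu!$. $\hfill\Box$

The simplest periodic tail is that of a trajectory resting at the origin. If all optimal trajectories end in this way, then we need neither a common transient nor linearity of $f$. The proof borrows from piecewise-linear topology the idea of recognizing a polyhedron by its being locally a cone \cite{rs}.

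\begin{proposition}\label{prop:finite}
Under Assumptions~\ref{as:cost} and~\ref{as:cont}, the following are equivalent:
\begin{enumerate}
\item every optimal trajectory of \eqref{eq:citoc} reaches the origin in finite time;
\item $V_K=V$ for some $K\ge1$;
\item for every $C\ge0$, there is $k$ with $J_k=\Js$ on $\Xcal_C$.
\end{enumerate}
If they hold, then \eqref{eq:citoc} has PWA structure. One can take $k=K+N_C$, and all optimal trajectories from $\Xcal_C$ reach the origin within $k$ steps.
\end{proposition}
\emph{Proof:} Parts 1 and 2 show that 1) implies 2).

\emph{Part 1: Doubling a perturbation.} By 1), Lemma~\ref{lem:local}, and scaling, every optimal local trajectory $\bar z$ has finitely many nonzero terms. A continuous PWA map $\varphi$ satisfies
\[
\varphi(w+\theta h)-\varphi(w)=\theta\big(\varphi(w+h)-\varphi(w)\big),\quad\theta\in[0,2],
\]
for each $w$ and all sufficiently small $h$. For $\varphi\in\{f,g\}$ and $w=0$, this holds for all $h$. Hence there is an open ball $U_{\bar z}$ around $\bar z$ such that, for every local trajectory $z\in U_{\bar z}$ and every $\theta\in[0,2]$, the sequence $\bar z+\theta(z-\bar z)$ is a local trajectory and
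\begin{equation}\label{eq:cone}
\|\bar z+\theta(z-\bar z)\|=\|\bar z\|+\theta(\|z\|-\|\bar z\|).
\end{equation}

Fix $\bar x$ and let $\phi(v):=V(\bar x+v)-V(\bar x)$. By Lemma~\ref{lem:basic}, item 2), for all small $v$, each optimal local trajectory from $\bar x+v$ lies in $U_{\bar z}$ for some optimal $\bar z$ starting at $\bar x$. Then \eqref{eq:cone} gives $\phi(\theta v)\le\theta\phi(v)$. Applying this to $v$ with $\theta=2$, and to $2v$ with $\theta=1/2$, yields $\phi(2v)=2\phi(v)$ for all small $v$. After shrinking the balls, we therefore have
\begin{equation}\label{eq:double}
\Delta(2z-\bar z)=2\Delta(z)
\end{equation}
for every optimal $\bar z$ and every local trajectory $z\in U_{\bar z}$.

\emph{Part 2: A uniform horizon.} By Lemma~\ref{lem:basic}, item 2), the optimal local trajectories of cost one form a compact set. Cover it by finitely many of its balls $U_{\bar z}$, and choose $N$ such that all their centers vanish from time $N$ on. By the same item, there is $\varepsilon>0$ such that every local trajectory with $\|z\|=1$ and $\Delta(z)<\varepsilon$ lies in one of these balls. Consider the set of local trajectories
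\[
\mathcal B:=\{z:\|z\|=1,\ \Delta(z)<\varepsilon\|x_N\|_Q\}.
\]
Every $z\in\mathcal B$ satisfies $0<\|x_N\|_Q\le1$, so it lies in one of the chosen balls $U_{\bar z}$. The trajectory $2z-\bar z$ has cost one by \eqref{eq:cone}, and its state at time $N$ is $2x_N$. By \eqref{eq:double}, it belongs to $\mathcal B$. Repeating this step contradicts $\|x_N\|_Q\le1$, so $\mathcal B$ is empty.

By homogeneity, $\Delta(z)\ge\varepsilon\|x_N\|_Q$ for all local trajectories. Continuing any $N$ steps optimally, we obtain
\[
\sum_{t<N}g(z_t)+V(x_N)-\varepsilon\|x_N\|_Q\ge V(x_0).
\]
For $l\ge\gamma^2/\varepsilon$, Lemma~\ref{lem:basic} gives $V_l\ge V-\varepsilon\|\cdot\|_Q$. Thus $V_{N+l}\ge V$, which proves 2).

\emph{Part 3: Remaining claims.} Assume 2). The function $V_K$ is PWA, since its epigraph is semilinear, so Lemma~\ref{lem:local} gives PWA structure. Let $k=K+N_C$, and consider $k$ admissible steps from $x\in\Xcal_C$ of cost at most $C$. Take $t$ as in \eqref{eq:enter}. Steps $t,\dots,t+K-1$ either cost more than $r$, or follow $f$ and cost at least $V_K(x_t)$. In both cases they cost at least $V(x_t)=\Js(x_t)$. The total is thus at least $\Js(x)$, which proves 3).

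Finally, an optimal trajectory from $x\in\Xcal_C$ satisfies $\Js(x)\ge J_k(x)+\Js(x_k)$. Under 3), this forces $x_k=0$, which proves 1). $\hfill\Box$

\subsection{Conditions on the cost matrices}
We first give a test in the spirit of exact penalization \cite{gsz}. Let $\mathcal C_N:=\im[B\ AB\ \cdots\ A^{N-1}B]$. For $y\in\mathcal C_N$, let $L_N(y)$ be the least cost $\sum_{t<N}g(x_t,u_t)$ of steering the linear system from $x_0=0$ to $x_N=y$.

\begin{corollary}\label{cor:test}
Let Assumptions~\ref{as:cost} and~\ref{as:lin} hold. If, for some $N,K\ge1$,
\begin{equation}\label{eq:test}
\im A^N\subseteq\mathcal C_N,\qquad L_N\le V_K\ \text{ on }\mathcal C_N,
\end{equation}
then $V_{N+K}=V$ and \eqref{eq:citoc} has PWA structure.
\end{corollary}
\emph{Proof:} An optimal $(N+K)$-step trajectory from $x$ has $x_N\in\mathcal C_N$. From its first $N$ steps, subtract a cheapest trajectory from $0$ to $x_N$. The difference steers $x$ to the origin, so
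\[
V(x)\le\sum_{t<N}g(x_t,u_t)+L_N(x_N)\le V_{N+K}(x).
\]
Now apply Proposition~\ref{prop:finite}. $\hfill\Box$

Checking the inequality in \eqref{eq:test} takes one linear program per vertex of $\{y\in\mathcal C_N:V_K(y)\le1\}$. Under \eqref{eq:chd}, we have $L_1(Bu)\le\|Ru\|_p\le\|QBu\|_p=V_1(Bu)$. Hence, for $R$ of full column rank, the main result of \cite{chd} is contained in the case $N=K=1$.

Next, we determine how far the principle that small input weights give finitely many pieces extends. The statement concerns $V$ and transfers to \eqref{eq:citoc} by Lemma~\ref{lem:local}.

\begin{proposition}\label{prop:cheap}
Let $f(x,u)=Ax+Bu$ with $(A,B)$ stabilizable, let $d:=\rank[A\ B]-\rank B$, and let $R$ range over matrices of full column rank.
\begin{enumerate}
\item Let $d\le1$, $p\in\{1,\infty\}$, and $n_Q\ge n$. For almost every $Q\in\R^{n_Q\times n}$, there is $\varepsilon>0$ such that $V$ is PWA whenever $\|R\|_p\le\varepsilon$.
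\item Let $d\ge2$ and $p=1$, and let $(A,B)$ be controllable. For each $Q$ in a nonempty open set of invertible $n\times n$ matrices, there is $\varepsilon>0$ such that $V$ is not PWA for any $R$ with $\|R\|_1\le\varepsilon$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~B. For controllable pairs, $d=n-\rank B$, so the threshold is $\rank B\ge n-1$. Item 2) holds whatever the eigenvalues of $A$ are. In particular, the conclusion of Proposition~\ref{prop:plane} for unstable $A$ does not extend to $n\ge3$.

\subsection{Examples}
In all three examples, $p=1$ and Assumption~\ref{as:cost} is in force.

First, let $f(x,u)=(x_2,\dots,x_n,\alpha^\top x+u)$ with scalar $u$, and $Q=\diag(Q_1,\dots,Q_n)$. Here \eqref{eq:chd} fails for $n\ge2$. While the state is steered from $0$ to $y$, the entry $y_i$ passes through positions $n,\dots,i+1$ before time $n$. Hence
\[
L_n(y)\le\sum_{i=1}^n(Q_{i+1}+\dots+Q_n)|y_i|+c\,\|R\|_1\|y\|_1,
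\]
where $c$ depends only on $\alpha$. If $Q_i>Q_{i+1}+\dots+Q_n$ for all $i$ and $R$ is small, then \eqref{eq:test} holds with $N=n$ and $K=1$.

Second, let $f(x,u)=F(x)+u$, where $F$ is continuous, positively homogeneous, and PWA. The origin may lie on switching boundaries. Suppose that $\|Ry\|_1<\|y\|_Q+\|RF(y)\|_1$ for $y\ne0$. Along any local trajectory,
\[
\|RF(x_t)\|_1\le\|Ru_t\|_1+\|x_{t+1}\|_Q+\|RF(x_{t+1})\|_1,
\]
with strict inequality unless $x_{t+1}=0$. Summing over $t$ shows that every optimal local trajectory has $x_1=0$, so Proposition~\ref{prop:finite} applies.

Third, return to \eqref{eq:example} with $R_1<5$ and $R_2\ge5(1+R_1)$. The vector $\lambda=(R_1,5(1+R_1))$ lies in $\Rcal$, and $\lambda-A^\top\lambda=(R_1/5,1)$. Therefore $\lambda^\top(x_t-x_{t+1})\le g(x_t,u_t)$, and so $V(x)\ge\lambda^\top x$. The trajectory $x_t=0.8^t(0,1)$, $u_t=0.8^t(-1,0)$ attains this bound and never reaches the origin. Thus DP does not terminate, although the problem has PWA structure by \eqref{eq:phase}.

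\section{Conclusions}\label{sec:concl}
For cost matrices of full column rank, attained minima, and an equilibrium interior to a stabilizable mode, we have characterized when the CITOC problem has PWA structure. The test is explicit for two states. When the local dynamics are only continuous and stabilizable with finite cost, we have characterized finite termination of DP. Proposition~\ref{prop:main} gives no bound on $N$ and $T$ in terms of the data, so it is not a decision procedure for $n\ge3$. Dynamics that are discontinuous arbitrarily near the origin are left for future work.

\section*{Appendix}

\subsection*{A. Proof of Proposition~\ref{prop:plane}}
By Lemma~\ref{lem:local}, we must decide whether $V$ is PWA. We use the Bellman equation in terms of support functions, as in \cite{rak}. Write
\begin{equation}\label{eq:bellman}
\begin{aligned}
V(x)&=\|x\|_Q+W(Ax),\\
W(y)&:=\min_u\{\|Ru\|_p+V(y+Bu)\}.
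\end{aligned}
\end{equation}
The norm $V$ is the support function of $P:=\partial V(0)$. The function $W$ is a seminorm, and $\lambda^\top y\le W(y)$ holds for all $y$ exactly when $\lambda\in P$ and $\lambda\in\Rcal$. So $W$ is the support function of $P\cap\Rcal$.

If $A$ is singular, then $W(Ax)$ is the modulus of a linear function, and $V$ is PWA. From now on, let $A$ be invertible. For Schur-stable $A$, put $V^\circ(x):=\sum_{t\ge0}\|A^tx\|_Q$, so that $V\le V^\circ$.

A \emph{germ} $\xi=(y,w)$ is a pair of independent vectors, representing the thin sectors $\cone(y,y+sw)$ with small $s>0$. Pairs with the same base ray and the same side of it are identified. We set $A\xi:=(Ay,Aw)$. For a seminorm $h$, the sets $\partial h(y+sw)$ converge as $s\downarrow0$ to the unique maximizer of $\lambda^\top w$ over $\partial h(y)$ \cite[Thm.~24.6]{rock}. Denote this vector by $\nabla h(\xi)$.

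Call $\xi$ \emph{singular} if $V$ is linear on none of its sectors. By compactness of the unit circle, $V$ is PWA if and only if no germ is singular.

\begin{lemma}\label{lem:germ}
Let $\xi$ be singular and $A\xi=(y,w)$. Then $A\xi$ is singular, and $V=W$ on a sector of $A\xi$. Moreover, if $\tau^\top y=0$ and $\tau^\top w=1$, then $\nabla V(A\xi)+s\tau\in\Rcal$ for all small $s\ge0$.
\end{lemma}
\emph{Proof:} By \eqref{eq:bellman}, $W$ is linear on no sector of $A\xi$. Let $\mu_s$ be an extreme point of $\partial W(y+sw)$, and hence of $P\cap\Rcal$. Then $\mu_s\to\mu:=\nabla W(A\xi)$. Also $\mu_s\ne\mu$, because a common subgradient on both edges of a sector would make $W$ linear on it.

The boundary of $\Rcal$ is contained in finitely many lines, each holding at most two extreme points of $P\cap\Rcal$. Hence $\mu_s\in\mathrm{int}(\Rcal)$ for all small $s>0$. It follows that $\mu_s$ maximizes $\lambda^\top(y+sw)$ over $P$ locally, and thus globally. So $V=W$ on a sector of $A\xi$, this germ is singular, and $\mu=\nabla V(A\xi)$.

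The nonzero vector $\delta_s=\mu_s-\mu$ satisfies $\delta_s^\top y\le0\le\delta_s^\top(y+sw)$. Hence $|\delta_s^\top y|\le s\,\delta_s^\top w$, so $\delta_s^\top w>0$ and $\delta_s/(\delta_s^\top w)\to\tau$. The cone of feasible directions of the closed polyhedron $\Rcal$ at $\mu$ is closed, and therefore contains $\tau$. $\hfill\Box$

If $\xi$ is singular with base vector $x$, then iterating Lemma~\ref{lem:germ} gives, for each $k$,
\begin{equation}\label{eq:idle}
V(y)=\sum_{t<k}\|A^ty\|_Q+V(A^ky)
\end{equation}
on some sector of $\xi$. In particular, $A^tx\to0$, and $V-V\circ A^k$ equals a linear function $\ell$ on a sector of $\xi$.

Call a germ \emph{attracting} if some power $A^k$, $k\ge1$, maps each of its sufficiently thin sectors into itself. If $A$ is Schur-stable, no attracting germ is singular, since \eqref{eq:idle} would make $V=\sum_{t\ge0}\ell\circ A^{kt}$ linear on a sector. We now prove the proposition in four parts.

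\emph{Part 1: $A^k=cI$.} A singular germ forces $|c|<1$. Since $A^{2k}=c^2I$, every germ is attracting, which is a contradiction. So $V$ is PWA. In the remaining parts, no power of $A$ is a multiple of $I$.

\emph{Part 2: Nonreal eigenvalues.} If there is a singular germ with base $x$, then $A$ is Schur-stable. The directions of $A^tx$, $t\ge1$, are dense in the circle, and $V=W$ on them. Hence $V=W$ everywhere, so $V=V^\circ$ by \eqref{eq:bellman}. Then $V^\circ(Bu)=W(Bu)\le\|Ru\|_p$, which is \eqref{eq:complex}.

Conversely, for Schur-stable $A$, \eqref{eq:complex} gives $V^\circ(x)\le g(x,u)+V^\circ(Ax+Bu)$. Summing along trajectories shows $V=V^\circ$. The preimages under $A^t$ of a kink line of $\|\cdot\|_Q$ are distinct, so $V$ is not PWA.

\emph{Part 3: Real eigenvalues, necessity.} Let $a,b,e$ be as in Section~\ref{sec:plane}, without yet assuming stability. Let $\xi$ be singular with base $x$. If $|a|<|b|$, the germs based at eigenvectors for $b$ are attracting. If $a=b$ and $Av=a(v-e)$, then $A^tv=a^t(v-te)$, so $\pm(e,-v)$ are attracting.

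Suppose that $x\notin\R e$. Then $A^tx\to0$ forces $A$ to be Schur-stable. Either $\xi$ is itself attracting, or the vectors $A^{2t}x$ enter the interior of arbitrarily thin sectors of an attracting germ. Both are impossible, since all $A^{2t}\xi$ are singular. Hence $x\in\R e$ and $|a|<1$. As $V$ is even, we may take $\xi=(e,v)$, with $Av=bv$ if $|a|<|b|$ and $Av=a(v-e)$ if $a=b$. In both cases, $A^2\xi=\xi$.

If $|a|<|b|$, put $\sigma=b^2/a^2>1$ and
\[
D(s):=V(e+sv)-\nabla V(\xi)^\top(e+sv).
\]
Then $D(s)>0$ for $s>0$, and $D(s)=o(s)$. By \eqref{eq:idle} with $k=2$, the function $D(s)-a^2D(\sigma s)$ is affine for small $s\ge0$. Being $o(s)$, it vanishes. For $s_t=s_0\sigma^{-t}$ with small $s_0>0$, this gives
\[
D(s_t)/s_t=b^{2t}D(s_0)/s_0 .
\]
The left side tends to zero, so $|b|<1$. A singular germ thus forces Schur stability in every case, which completes item 1).

Both $\xi$ and $A\xi$ are images of singular germs. By Lemma~\ref{lem:germ} and \eqref{eq:bellman}, the vectors $\nabla V(A^i\xi)$ solve the equations for $\lambda_i$ in \eqref{eq:lambda}, and \eqref{eq:real} holds.

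It remains to show that $v$ is critical when $|a|<|b|$. If it were not, then $V^\circ(y)=\lambda_0^\top y$ on $\cone(e,v)$, because this cone is invariant under $A^2$. The bounds $\lambda_0^\top y\le V(y)\le V^\circ(y)$ would make $V$ linear there, a contradiction.

\emph{Part 4: Real eigenvalues, sufficiency.} Let $v$ be critical and let \eqref{eq:real} hold. Read the indices of $q_i,\lambda_i,\tau_i$ modulo two. For $y=Ax+Bu$,
\begin{equation}\label{eq:dual}
\lambda_i^\top x-\lambda_{i+1}^\top y=q_i^\top x-\lambda_{i+1}^\top Bu\le g(x,u).
\end{equation}
Summing along trajectories gives $\lambda_i^\top x\le V(x)\le V^\circ(x)$. Since $\lambda_i=\sum_t(A^\top)^tq_{i+t}$, equality holds at $x=A^ie$. Thus the convex cone $\Kcal_i:=\{x:V(x)=\lambda_i^\top x\}$ contains $A^ie$. Dominated convergence also gives $V^\circ(e+sv)=\lambda_0^\top(e+sv)+o(s)$.

Suppose that $V$ is PWA. Then the last estimate implies $e+sv\in\Kcal_0$ for some $s>0$. We claim that if $x\in\Kcal_i$ and $\tau_i^\top x>0$, then
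\begin{equation}\label{eq:claim}
\|x\|_Q=q_i^\top x,\quad Ax\in\Kcal_{i+1},\quad\tau_{i+1}^\top Ax>0 .
\end{equation}
The last inequality follows from $A^\top\tau_1=\tau_0$ and $A^\top\tau_0=b^2\tau_1$. Let $u$ be optimal at $x$ and $y=Ax+Bu$. Comparing $V(x)=g(x,u)+V(y)$ with \eqref{eq:dual} gives
\[
\|x\|_Q=q_i^\top x,\quad \|Ru\|_p=-\lambda_{i+1}^\top Bu,\quad y\in\Kcal_{i+1}.
\]
The middle equality and \eqref{eq:real} imply $\tau_{i+1}^\top Bu\ge0$. Hence $\theta:=\tau_{i+1}^\top Ax/\tau_{i+1}^\top y$ lies in $(0,1]$, and $Ax-\theta y$ is a multiple of $A^{i+1}e$. The multiple is nonnegative, since $\lambda_{i+1}^\top A^{i+1}e>0$ and
\[
\lambda_{i+1}^\top(Ax-\theta y)=(1-\theta)V(y)+\|Ru\|_p\ge0 .
\]
So $Ax\in\Kcal_{i+1}$, which proves \eqref{eq:claim}.

By induction, $\|A^t(e+sv)\|_Q=q_t^\top A^t(e+sv)$ for all $t$. Normalize these vectors and let $t\to\infty$ with fixed parity. If $|a|<|b|$, we get $\|A^iv\|_Q=q_i^\top A^iv$ for $i=0,1$. Then $\|\cdot\|_Q$ is linear on both cones $\cone(A^ie,A^iv)$, contradicting criticality. If $a=b$, even $t$ gives $\|e\|_Q=-q_0^\top e=-\|e\|_Q$, which is impossible. Hence $V$ is not PWA. $\hfill\Box$

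\subsection*{B. Proof of Proposition~\ref{prop:cheap}}
Define the polyhedral norm $\rho(y):=\min\{\|Ru\|_p:Bu=y\}$ on $\im B$. Both items rest on the following lemma.

\begin{lemma}\label{lem:slide}
Let $Q$ have full column rank, let $Z=A+BF$ be Schur-stable, and put $h_t:=x_{t+1}-Zx_t\in\im B$. Suppose that, for some $\beta>0$, all local trajectories satisfy
\begin{equation}\label{eq:sharp}
\sum_{t\ge0}\|x_t\|_Q\ge\sum_{t\ge0}\|Z^tx_0\|_Q+\beta\sum_{t\ge0}\|h_t\|_Q .
\end{equation}
Then, whenever $\|R\|_p$ is sufficiently small,
\begin{equation}\label{eq:series}
V(x)=\sum_{t\ge0}\big(\|Z^tx\|_Q+\rho(BFZ^tx)\big).
\end{equation}
\end{lemma}
\emph{Proof:} The right side of \eqref{eq:series} is the cost of a trajectory with $x_t=Z^tx$. For any local trajectory,
\[
Bu_t-BFZ^tx_0=h_t+BF\sum_{l<t}Z^{t-1-l}h_l .
\]
Also, $\rho(y)\le c_1\|R\|_p\|y\|_Q$ with $c_1$ independent of $R$. Since $Z$ is Schur-stable, there is $c_2$, independent of $R$, such that
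\[
\sum_t\|Ru_t\|_p\ge\sum_t\rho(BFZ^tx_0)-c_2\|R\|_p\sum_t\|h_t\|_Q .
\]
Adding \eqref{eq:sharp} proves the claim when $c_2\|R\|_p\le\beta$. $\hfill\Box$

\emph{Proof of 1).} If $d=0$, apply Lemma~\ref{lem:slide} with $Z=0$ and $\beta=1$. Now let $d=1$ and $E=\im[A\ B]$. Choose $c\in\R^n$ with $\{y\in E:c^\top y=0\}=\im B$. Every trajectory satisfies $x_{t+1}\in E$ and $c^\top x_{t+1}=c^\top Ax_t$. The polyhedron
\[
Y:=\{y\in E:c^\top y-|c^\top Ay|\ge1\}
\]
is nonempty. Otherwise $|c^\top x_t|$ could never decrease in $E$, contradicting stabilizability.

The function $\omega(Q):=\min_{y\in Y}\|Qy\|_p$ is positive and locally Lipschitz on the matrices of full column rank. By Rademacher's theorem, it is differentiable at almost every $Q$. Fix such a $Q$. For any minimizer $y$, the convex function $Q'\mapsto\|Q'y\|_p$ majorizes $\omega$ and touches it at $Q$. So $\nabla\omega(Q)$ is one of its subgradients, that is, $\nabla\omega(Q)=sy^\top$ with $s\ne0$. All minimizers are therefore parallel. They have equal norm and $c^\top y>0$, so there is exactly one, say $\bar y$.

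Consequently, the even function
\[
\chi(y):=\|y\|_Q+\omega(Q)\big(|c^\top Ay|-|c^\top y|\big)
\]
is nonnegative on $E$ and vanishes there exactly on $\R\bar y$. Put $\Pi:=\bar yc^\top/(c^\top\bar y)$. There is $\beta>0$ such that $\chi(y)\ge\beta\|y-\Pi y\|_Q$ on $E$. To see this, cover $E$ by finitely many closed polyhedral cones on which $\chi$ is linear. Choose $\beta$ to work on their finitely many generators, and use the triangle inequality.

Let $Z:=\Pi A$. Since $\im(Z-A)\subseteq\im B$, we can write $Z=A+BF$. The only possible nonzero eigenvalue of $Z$ is $c^\top A\bar y/c^\top\bar y$, which has modulus less than one because $\bar y\in Y$. Moreover, $h_t=x_{t+1}-\Pi x_{t+1}$, and telescoping gives
\[
\sum_{t\ge0}\|x_t\|_Q=\|x_0\|_Q+\omega(Q)|c^\top Ax_0|+\sum_{t\ge1}\chi(x_t).
\]
The last sum vanishes for $x_t=Z^tx_0$, so \eqref{eq:sharp} holds. In \eqref{eq:series}, every term with $t\ge1$ is a multiple of $|c^\top Ax|$. Hence $V$ is PWA.

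\emph{Proof of 2).} We use the standard design of a sliding subspace \cite{utkin}. Choose coordinates $x=(\zeta,\eta)\in\R^d\times\R^{n-d}$ with $\im B=\{\zeta=0\}$, and partition $A$ accordingly. The pair $(A_{11},A_{12})$ is controllable. Choose $G$ such that $A_{11}+A_{12}G$ has distinct eigenvalues in $(0,1)$.

Put $Q_1=[-G\ \ I]$, and let $\Pi$ be the projection onto $\ker Q_1$ along $\im B$. Then $Z=\Pi A$ is Schur-stable and has the form $A+BF$. As $d\ge2$, it has eigenvectors $e_1,e_2$ for two distinct positive eigenvalues. Complete $Q_1$ to an invertible matrix by a block $Q_2$ whose first row $l^\top$ satisfies $l^\top e_1\ne0$ and $l^\top e_2\ne0$.

With $\Pi$ and $Z$ defined from $Q_1$, these properties persist for $(Q_1,Q_2)$ in a small closed ball. Since $Q_1$ is injective on $\im B$ and $x_t-Z^tx_0=\sum_{k<t}Z^{t-1-k}h_k$, there is $c_3>0$ such that, throughout this ball,
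\[
\sum_t\|Q_2(x_t-Z^tx_0)\|_1\le c_3\sum_t\|Q_1h_t\|_1 .
\]
Let $Q$ have the block rows $(c_3+1)Q_1$ and $Q_2$. These matrices fill a set with nonempty interior. Since $Q_1Z=0$, we have $Q_1x_{t+1}=Q_1h_t$, and therefore
\[
\sum_t\|x_t\|_Q-\sum_t\|Z^tx_0\|_Q\ge\sum_t\|Q_1h_t\|_1 .
\]
This implies \eqref{eq:sharp}. For small $R$, the series \eqref{eq:series} then contains all the terms $|l^\top Z^tx|$. On the plane spanned by $e_1$ and $e_2$, their kink lines are pairwise distinct. Hence $V$ is not PWA. $\hfill\Box$

\end{document}
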